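# On Coordinate-Wise Optimal Points Over Sparse Symmetric Sets: Global Bounds, Exact Thresholds and Sharp Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the suboptimality of coordinate-wise (CW) optimal points when a smooth convex function is minimized over the $s$-sparse vectors of a permutation-invariant convex set that is nonnegative or sign-invariant. No strong convexity, restricted isometry or incoherence is assumed. The curvature of the objective is bounded by a matrix $\mathbf A^T\mathbf A$, and the error is governed by the inradii of the simplices spanned by the columns of $\mathbf A$.

On the unit-simplex, every full-CW point is within $R\,r_{s+1}$ of the global minimum, and equality can hold. Here $R$ is the circumradius of the columns, and $r_{s+1}$ is the largest inradius of an $s$-dimensional simplex that they span. A similar bound holds whenever the $s$-sparse points of the set are convex combinations of its $k$-sparse points, with $k<s$. For compact sets with a nonzero feasible point and $2\le s\le n-2$, we obtain an exact threshold in terms of the least such $k\le s$: full-CW points are globally optimal for all objectives with $\operatorname{rank}\mathbf A\le d$, where $d\ge1$, if and only if $s\ge k+d$.

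Finally, on the unit-simplex with Kolmogorov widths of order $d^{-\alpha}$, we find the worst-case error of the CW conditions of Beck and Hallak. It is of order $s^{-1}$ for simple-CW and zero-CW points and $s^{-1-\alpha}$ for full-CW points. It is of order $p^{-\alpha}s^{-1-\alpha}$ when $p\le s/2$ indices may be exchanged at once.

## 1 Introduction

### 1.1 Problem Formulation

Sparsity constrained problems are usually treated by local methods, whose outputs are described by necessary optimality conditions. Such a description can rank two methods, but it does not say how good either output is. We address this question for the problem

$$(P)\qquad \min\{f(\mathbf x):\mathbf x\in C_s\cap B\},\qquad C_s=\{\mathbf x\in\mathbb R^n:\|\mathbf x\|_0\le s\},$$

where $1\le s<n$ and $\|\mathbf x\|_0$ is the number of nonzero components of $\mathbf x$. Two assumptions are in force throughout.

**[A]** $f:\mathbb R^n\to\mathbb R$ is convex and continuously differentiable, and $\mathbf A\in\mathbb R^{m\times n}$ is a matrix for which

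$$f(\mathbf y)\le f(\mathbf x)+\nabla f(\mathbf x)^T(\mathbf y-\mathbf x)+\tfrac12\|\mathbf A(\mathbf y-\mathbf x)\|^2\quad\text{for all }\mathbf x,\mathbf y\in B. \tag{1.1}$$

**[B]** $B$ is closed, convex and invariant under permutations of the coordinates. In addition, it is either contained in $\mathbb R^n_+$ (*nonnegative type-1*) or invariant under sign changes (*type-2*).

Assumption [A] holds for $f(\mathbf x)=\frac12\|\mathbf{Ax}-\mathbf b\|^2$. It also holds for $g(\mathbf{Mx})+\mathbf c^T\mathbf x$ with $\mathbf A=\sqrt L\,\mathbf M$, when $g$ is convex with an $L$-Lipschitz gradient. The columns of $\mathbf A$ may be arbitrarily correlated.

### 1.2 Literature Review

Beck and Eldar [4] compared stationarity with coordinate-wise optimality for $B=\mathbb R^n$. Beck and Hallak [5] extended the comparison to the sets in [B] and established the chain

$$\text{full-CW}\Rightarrow\text{zero-CW}\Rightarrow\text{simple-CW}\Rightarrow L\text{-stationarity}\Rightarrow\text{basic feasibility},$$

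where $L$ is at least a block Lipschitz constant of $\nabla f$; see also Lu [15]. Their experiments on the sparse unit-simplex, including index tracking, indicate that stronger conditions give better solutions. Their theory does not quantify this.

One family of global guarantees assumes restricted strong convexity. Thresholding and exchange methods then match the best $k$-sparse value once $s/k$ exceeds a power of the restricted condition number [2, 12, 21]. A version covering type-2 sets appears in [8]. Under a small-set expansion hypothesis, a power below one cannot be achieved in polynomial time [14]. These results say little when the columns are nearly dependent, as are the returns of assets driven by common factors.

A second family needs no conditioning and gives errors of order $1/s$. It includes Maurey's sampling argument [19] and the Frank–Wolfe method [7, 11]. The closest precursor of our argument is due to Bădoiu and Clarkson [3]. They construct core-sets for enclosing balls by adding a vertex and then passing to a facet, using the inequality between the circumradius and inradius of a simplex. Clarkson [7] carried this to smooth functions on the unit-simplex, again at the rate $1/s$.

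Faster rates under compactness assumptions are known for specific constructions. Examples are stratified sampling [16], recombination in kernel quadrature [10], and the orthogonal greedy algorithm [22], whose coefficients are unconstrained. These results concern the output of a particular procedure and do not bound the value of an arbitrary local optimum.

We show that full-CW optimality alone guarantees an error that decreases as the columns become more dependent. Let $R$ be the radius of the smallest ball containing the columns, and let $r_t$ be the largest inradius of a simplex whose $t$ vertices are columns. Our results are as follows.

1. On the unit-simplex $\Delta_n$, every full-CW point satisfies
$$f(\mathbf x)-\min_{\Delta_n}f\le R\,r_{s+1},$$
and equality is attained for every $s\ge2$ (Theorems 5.1 and 5.2). If all columns lie within distance $\omega$ of a $d$-dimensional subspace and $s>d$, the right-hand side is at most $R\omega/(s-d)$.

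2. An inradius bound holds for every set in [B] with $B\cap C_s\subseteq\operatorname{conv}(B\cap C_k)$ for some $k<s$ (Theorem 4.1). This covers the $\ell_1$ ball and portfolios with a uniform position limit.

3. For compact $B$ and $2\le s\le n-2$, the least such $k\le s$ determines exactly when nonglobal full-CW points can exist (Theorem 4.2). For $\operatorname{rank}\mathbf A\le d$ with $d\ge1$, the threshold is $s=k+d$. This parallels the rank thresholds for Burer–Monteiro factorizations [6, 24].

4. On the unit-simplex, the CW conditions have different worst-case rates (Theorem 5.3 and Table 1).

| condition | worst-case error |
|---|---|
| simple-CW, zero-CW | $\Theta(s^{-1})$ |
| full-CW | $\Theta(s^{-1-\alpha})$ |
| optimal under exchanges of $p\le s/2$ indices | $\Theta(p^{-\alpha}s^{-1-\alpha})$ |

Table 1: Errors on the sparse unit-simplex when the $d$-th Kolmogorov width of the columns is at most $(d+1)^{-\alpha}$, with $\alpha>0$ fixed.

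The bounds are additive, and the restriction $k<s$ is essential. For the Euclidean ball and the box one has $k=s$, and nonglobal full-CW points exist already in rank one. For such sets we obtain only a comparison with sparser vectors, after shrinking the feasible set (Corollary 4.2).

### 1.3 Paper Layout

Section 2 recalls the optimality conditions and reduces global bounds to an inequality between partial derivatives. Section 3 relates the cost of removing an index to an inradius. Section 4 proves the general bound and the threshold, and Section 5 gives the sharp results on the unit-simplex. Section 6 analyzes algorithms. Section 7 contains applications and an extension to nonsymmetric linear constraints.

### 1.4 Notation

The support of $\mathbf x$ is $I_1(\mathbf x)$. A *super support* of $\mathbf x\in C_s$ is a set of $s$ indices containing $I_1(\mathbf x)$. We write $\|\cdot\|$ for the Euclidean norm, $\mathbf e_i$ for the unit vectors, $\mathbf 1$ for the all-ones vector, and $\mathbf a_i$ for the columns of $\mathbf A$. The unit-simplex is $\Delta_n=\{\mathbf x\ge\mathbf 0:\mathbf 1^T\mathbf x=1\}$. The optimal value of $(P)$ is $\operatorname{val}(P)$. When a point $\mathbf x$ is fixed, we put $T=I_1(\mathbf x)$ and $\mathbf z=-\nabla f(\mathbf x)$.

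## 2 Mathematical Preliminaries

### 2.1 Optimality Conditions

**Definition 2.1** ([5]). A point $\mathbf x\in B\cap C_s$ is *basic feasible (BF)* if $\mathbf z^T(\mathbf y-\mathbf x)\le0$ for every $\mathbf y\in B$ supported in a super support of $\mathbf x$. A BF point with $|T|=s$ is *full-CW* if, for all $i\in T$ and $j\notin T$,

$$f(\mathbf x)\le f(\mathbf y)\quad\text{whenever }\mathbf y\in B,\ I_1(\mathbf y)\subseteq(T\setminus\{i\})\cup\{j\}. \tag{2.1}$$

We use the two weaker CW conditions only for $B=\Delta_n$. Let $i$ index a smallest positive component of a BF point $\mathbf x$ with $|T|=s$, and let $j\notin T$ maximize $z_j$. Then $\mathbf x$ is *zero-CW* if (2.1) holds for this one pair. It is *simple-CW* if $f(\mathbf x)\le f(\mathbf x+x_i(\mathbf e_j-\mathbf e_i))$.

We regard BF points with $|T|<s$ as satisfying all three conditions. This agrees with [5], because such points are globally optimal under [A], by the next two lemmas.

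### 2.2 The Gradient Gap

The following lemmas adapt the sign and order arguments of [5].

**Lemma 2.1** (sign reduction). *Let $B$ be type-2, let $B_+=B\cap\mathbb R^n_+$, and let $\mathbf x$ be BF. After changing the signs of some variables, $\mathbf x\ge\mathbf 0$ and $\mathbf z\ge\mathbf 0$, so that $\mathbf z^T\mathbf y\le\mathbf z^T|\mathbf y|$ for all $\mathbf y$. The point $\mathbf x$ is then BF for $B_+$, and it is full-CW for $B_+$ if it is so for $B$. If $\mathbf x\in\operatorname{conv}(B\cap C_k)$, then $\mathbf x\in\operatorname{conv}(B_+\cap C_k)$.*

*Proof.* Reversing the sign of $x_i$ gives a point of $B$ with the same support, so $x_iz_i\ge0$. Hence the signs can be chosen as claimed. The optimality conditions pass to the subset $B_+$.

Suppose that $\mathbf x=\sum_l\lambda_l\mathbf v^l$ is a convex combination of points of $B\cap C_k$. Replace $v^l_i$ by $|v^l_i|\,x_i/\sum_{l'}\lambda_{l'}|v_i^{l'}|$, with $0/0=0$. This does not increase any absolute value, so the new vectors lie in $B_+\cap C_k$. Their combination is still $\mathbf x$. □

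**Lemma 2.2** (gradient gap). *Let $B$ be nonnegative type-1, let $\mathbf x$ be BF, and let $\mathbf y\in B\cap C_s$.*

*(a) If $x_i>x_l$, and either $l\in T$ or $|T|<s$, then $z_i\ge z_l$.*

*(b) If $|T|=s$, then $f(\mathbf x)-f(\mathbf y)\le\mathbf z^T(\mathbf y-\mathbf x)\le\gamma\|\mathbf y\|_1$, where*
$$\gamma=\max\Big\{0,\ \max_{j\notin T}z_j-\min_{i\in T}z_i\Big\}.$$

*(c) If $|T|<s$, then $f(\mathbf x)-f(\mathbf y)\le\mathbf z^T(\mathbf y-\mathbf x)\le0$.*

*Proof.* (a) Swapping $x_i$ and $x_l$ gives a point of $B$ supported in a super support of $\mathbf x$. Thus $(x_i-x_l)(z_l-z_i)\le0$.

(b) The first inequality is convexity. Since $|I_1(\mathbf y)\setminus T|\le|T\setminus I_1(\mathbf y)|$, a permutation moves the nonzero components of $\mathbf y$ outside $T$ to unused positions in $T$. The resulting $\mathbf y'\in B$ satisfies $\mathbf z^T(\mathbf y'-\mathbf x)\le0$ and $\mathbf z^T(\mathbf y-\mathbf y')\le\gamma\|\mathbf y\|_1$.

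(c) By (a), some super support consists of the indices of $s$ largest components of $\mathbf z$. Repeat the proof of (b) with this set in place of $T$. □

## 3 Inradii and the Removal of an Index

### 3.1 The Boundary Step

The set of *atoms* is $\mathcal A=\{\mathbf a_1,\dots,\mathbf a_n\}$ when $B$ is nonnegative, and $\mathcal A=\{\pm\mathbf a_1,\dots,\pm\mathbf a_n\}$ when $B$ is type-2.

**Definition 3.1.** Let $D$ be the diameter of $\mathcal A$. For $t\ge2$, let $r_t$ be the largest inradius of a $(t-1)$-dimensional simplex with vertices in $\mathcal A$, with $r_t=0$ if there is no such simplex. The *Kolmogorov widths* are

$$w_d=\inf_V\max_{\mathbf a\in\mathcal A}\operatorname{dist}(\mathbf a,V),$$

where $V$ ranges over affine subspaces of dimension at most $d$. The *circumradius* is $R=w_0$, so that $R\le D\le2R$.

For a polytope $F\subseteq\mathbb R^n$ of dimension $e\ge1$, let $\rho(F)$ be the largest radius of an $e$-dimensional ball contained in $\mathbf AF$. It is zero when $\dim\mathbf AF<e$.

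**Lemma 3.1** (boundary step). *Let $F$ be a polytope of positive dimension on which (1.1) holds. For every $\mathbf v\in F$ there is a point $\mathbf v'$ in the relative boundary of $F$ with*
$$f(\mathbf v')\le f(\mathbf v)+\tfrac12\rho(F)^2.$$

*Proof.* Let $E$ be the linear space parallel to $F$. Suppose that $\mathbf{Ah}=\mathbf 0$ for some nonzero $\mathbf h\in E$. Choose its sign so that $\nabla f(\mathbf v)^T\mathbf h\le0$, and move along $\mathbf h$ to the relative boundary. By (1.1), $f$ does not increase.

Otherwise there is $\mathbf g\in\mathbf AE$ with $\nabla f(\mathbf v)^T\mathbf h=\mathbf g^T\mathbf{Ah}$ for all $\mathbf h\in E$. The point $\mathbf c=\mathbf{Av}-\mathbf g$ lies in the affine hull of $\mathbf AF$, and (1.1) reads

$$f(\mathbf v')-f(\mathbf v)\le\tfrac12\|\mathbf{Av}'-\mathbf c\|^2-\tfrac12\|\mathbf g\|^2 .$$

Let $\mathbf{Av}'$ be a nearest point to $\mathbf c$ in the relative boundary of $\mathbf AF$. If $\mathbf c\in\mathbf AF$, the distance is at most $\rho(F)$. If $\mathbf c\notin\mathbf AF$, this point is the projection of $\mathbf c$ onto $\mathbf AF$, and the distance is at most $\|\mathbf{Av}-\mathbf c\|=\|\mathbf g\|$. □

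### 3.2 Estimates of the Inradii

**Lemma 3.2** (widths). *If $F\subseteq\Delta_n$ is a polytope of dimension $e>d$, then $\rho(F)\le w_d/(e-d)$. Moreover,*

$$r_t\le\frac{w_d}{t-1-d}\qquad(t>d+1). \tag{3.1}$$

*Proof.* Assume that $\rho=\rho(F)>0$, and let $\mathbf{Ac}$, with $\mathbf c\in F$, be the center of a largest ball. The map $\mathbf A$ is a bijection from the space parallel to $F$ onto a space $E'$ of dimension $e$. Write its inverse as $\mathbf u\mapsto(\mathbf g_i^T\mathbf u)_{i=1}^n$ with $\mathbf g_i\in E'$. Then

$$\sum_i\mathbf g_i=\mathbf 0,\qquad\sum_i(\mathbf g_i^T\mathbf u)\mathbf a_i=\mathbf u\quad(\mathbf u\in E').$$

The preimage of the ball in $F$ is nonnegative, so $\rho\|\mathbf g_i\|\le c_i$. Hence $\sum_i\|\mathbf g_i\|\le1/\rho$.

Let $\mathbf o+V_0$ be an affine subspace of dimension at most $d$, within distance $w$ of every atom. Let $\Pi$ be the orthogonal projection onto $E'\cap V_0^\perp$. This space has dimension at least $e-d$, and $\|\Pi(\mathbf a_i-\mathbf o)\|\le w$. Taking a trace over it gives

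$$e-d\le\sum_i\mathbf g_i^T\Pi(\mathbf a_i-\mathbf o)\le w/\rho .$$

For (3.1), apply this to the faces of the unit-simplex and the matrix whose columns are the atoms. □

Let $\varepsilon_e$ be the infimum of the radii for which $2^e$ balls cover $\operatorname{conv}\mathcal A$. The next estimate uses the volume comparison of Siegel and Xu [22].

**Lemma 3.3** (entropy). *For every $e\ge1$, we have $r_{e+1}\le9\varepsilon_e/\sqrt e$.*

*Proof.* Consider an $e$-dimensional simplex of atoms with inradius $r$ and altitudes $h_0,\dots,h_e$, so that $\sum_i1/h_i=1/r$. The distance of a vertex from the affine hull of the preceding vertices is at least its altitude. The inequality between the geometric and harmonic means therefore gives

$$e!\cdot\text{volume}\ge h_1\cdots h_e\ge(er)^e,$$

and the volume is at least $r^e$. The $e$-dimensional unit ball has volume at most $(18/e)^{e/2}$. Covering the simplex yields $r^e\le(2\varepsilon_e)^e(18/e)^{e/2}$, and $2\sqrt{18}<9$. □

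## 4 Global Bounds Over Symmetric Sets

### 4.1 The Order of a Symmetric Set

**Definition 4.1.** The *order* of $B$ at level $s$ is the least $k\ge1$ such that $B\cap C_s\subseteq\operatorname{conv}(B\cap C_k)$.

| $B$ | order |
|---|---|
| $\mathbb R^n$, $\mathbb R^n_+$, $\Delta_n$, $\ell_1$ ball | $1$ |
| capped simplex $\{\mathbf x\in\Delta_n:\mathbf x\le u\mathbf 1\}$, with $s\ge1/u$ | $\lceil1/u\rceil$ |
| Euclidean ball, $[0,1]^n$, $[-1,1]^n$ | $s$ |

Table 2: Orders of some symmetric sets.

When the order is below $s$, the small components of a point with $s$ nonzeros can be redistributed within $B$. The threshold in the next lemma is familiar from the $k$-support norm [1] and from convex hulls of permutation-invariant sets [13].

**Lemma 4.1** (free block). *Let $B$ be nonnegative type-1, and let $\mathbf x\in\operatorname{conv}(B\cap C_k)$ have more than $k$ nonzero components. There is $\tau>0$ for which the following holds, with*
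$$H=\{i:x_i\ge\tau\},\qquad J=\{i:0<x_i<\tau\},\qquad q=k-|H|.$$

*(a) $q\ge1$ and $\sum_{i\in J}x_i=q\tau$.*

*(b) $B$ contains every $\mathbf y$ with $\mathbf y_H=\mathbf x_H$, $\mathbf 1^T\mathbf y=\mathbf 1^T\mathbf x$, and $0\le y_i\le\tau$ for $i\notin H$.*

*Proof.* By continuity, there is $\tau$ with $\sum_i\min\{x_i/\tau,1\}=k$. Then $|H|\le k$, so $J$ is nonempty, and (a) follows.

Write $\mathbf x$ as a convex combination of points of $B\cap C_k$. Sort each of them in non-ascending order, and let $\mathbf u\in B\cap C_k$ be the same combination of the sorted vectors. Let $\Sigma_l$ denote the sum of the $l$ largest components. Then $\Sigma_l(\mathbf x)\le\Sigma_l(\mathbf u)$, the map $l\mapsto\Sigma_l(\mathbf u)$ is concave, and $\Sigma_k(\mathbf u)=\mathbf 1^T\mathbf x$.

Put $h=|H|$ and take $\mathbf y$ as in (b). For $l\le h$ we have $\Sigma_l(\mathbf y)=\Sigma_l(\mathbf x)\le\Sigma_l(\mathbf u)$. For $h<l\le k$,

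$$\Sigma_l(\mathbf y)\le\Sigma_h(\mathbf x)+(l-h)\tau=\frac{k-l}{q}\Sigma_h(\mathbf x)+\frac{l-h}{q}\mathbf 1^T\mathbf x\le\Sigma_l(\mathbf u).$$

For $l>k$ the inequality $\Sigma_l(\mathbf y)\le\Sigma_l(\mathbf u)$ is immediate. Thus $\mathbf u$ majorizes $\mathbf y$. By Rado's theorem [17], $\mathbf y$ is a convex combination of permutations of $\mathbf u$, so $\mathbf y\in B$. □

### 4.2 The Inradius Bound

**Theorem 4.1** (global bound). *Suppose that $B\cap C_s\subseteq\operatorname{conv}(B\cap C_k)$ for some $1\le k<s$. Then every full-CW point $\mathbf x$ satisfies*

$$f(\mathbf x)-f(\mathbf y)\le D\,\delta\,\|\mathbf x\|_1\|\mathbf y\|_1\quad\text{for all }\mathbf y\in B\cap C_s,$$

*with either of the following choices of $\delta$:*

*(a) $\delta=\big(\sum_{t=s-k+2}^{s+1}r_t^2\big)^{1/2}$;*

*(b) $\delta=2r_{s-2k+1}$, provided that $s>2k$.*

*Proof.* By Lemmas 2.1 and 2.2, we may assume that $B$ is nonnegative and $|T|=s$. It then suffices to show that $\gamma\le D\delta\|\mathbf x\|_1$. Assume that $\gamma>0$, and let $j\notin T$ maximize $z_j$. Take $\tau,H,J,q$ from Lemma 4.1, and put $\mu=q\tau\le\|\mathbf x\|_1$.

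Small transfers in both directions between two indices of $J$ are feasible. Since $\mathbf x$ is BF, $\mathbf z$ is constant on $J$. By Lemma 2.2(a), this constant is $\min_{i\in T}z_i$. Hence $z_j-z_i=\gamma$ for all $i\in J$.

A BF point minimizes the convex function $f$ over its own support. Together with (2.1), this gives

$$f(\mathbf x)\le f(\mathbf y)\quad\text{for all }\mathbf y\in B\cap C_s\text{ with }I_1(\mathbf y)\subseteq T\cup\{j\}. \tag{4.1}$$

Apply (4.1) and (1.1) to the swap of $j$ with some $i\in J$. We get $x_i\gamma\le x_i^2D^2/2$, and so

$$\gamma\le\tau D^2/2. \tag{4.2}$$

In particular, $D>0$.

*Part (a).* Let $Q$ be the polytope of the vectors in Lemma 4.1(b) that are supported in $T\cup\{j\}$. Its variable coordinates are the $N=s-|H|+1$ indices of $J\cup\{j\}$. They lie in $[0,\tau]$ and sum to $q\tau$.

We claim that every $\mathbf v\in Q$ can be replaced by a point of $Q\cap C_s$, at an increase in $f$ of at most $\mu^2\delta^2/2$. Suppose that no variable coordinate of $\mathbf v$ vanishes. Since $N>q$, at most $q-1$ of them equal $\tau$. The set $I$ of the remaining ones therefore satisfies

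$$s-k+2=N-q+1\le|I|\le s+1 .$$

The smallest face $F$ of $Q$ containing $\mathbf v$ has dimension $|I|-1$. It lies in a translate of the simplex on $I$ with total mass at most $\mu$, so $\rho(F)\le\mu r_{|I|}$. Lemma 3.1 moves $\mathbf v$ to a point where a coordinate in $I$ equals $0$ or $\tau$, at a cost of at most $\mu^2r_{|I|}^2/2$. We repeat this until a coordinate vanishes. Since $|I|$ decreases at every step, the claim follows.

Now let $0<\theta\le\tau$. Remove a total mass $\theta$ proportionally from the coordinates of $\mathbf x$ in $J$, and place it at $j$. This gives $\mathbf v\in Q$ with $\mathbf z^T(\mathbf v-\mathbf x)=\theta\gamma$ and $\|\mathbf A(\mathbf v-\mathbf x)\|\le\theta D$. The claim, (1.1) and (4.1) yield

$$\theta\gamma\le\tfrac12\theta^2D^2+\tfrac12\mu^2\delta^2 .$$

If $\delta=0$, letting $\theta\to0$ contradicts $\gamma>0$. If $0<\mu\delta/D\le\tau$, the choice $\theta=\mu\delta/D$ gives $\gamma\le D\delta\mu$. If $\mu\delta/D>\tau$, the same bound follows from (4.2).

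*Part (b).* At most $2q-1$ coordinates in $J$ exceed $\tau/2$. Hence there is $J'\subseteq J$ of size $t=s-2k+1\ge2$ on which $x_i\le\tau/2$. Let $\mathbf x'$ agree with $\mathbf x$ on $J'$ and vanish elsewhere. Put $\mu'=\|\mathbf x'\|_1$, and let $F$ be the simplex of nonnegative vectors on $J'$ with sum $\mu'$.

There is a vector $\mathbf h$ such that $\mathbf x'\pm\mathbf h\in F$, some coordinate of $\mathbf x'+\mathbf h$ in $J'$ vanishes, and $\|\mathbf{Ah}\|\le\mu'r_t$. Indeed, if $\mathbf A$ is injective on $F$, let $\mathbf A(\mathbf x'+\mathbf h)$ be a nearest relative boundary point of $\mathbf AF$ to $\mathbf{Ax}'$. The ball of radius $\|\mathbf{Ah}\|$ about $\mathbf{Ax}'$ then lies in $\mathbf AF$, which gives all three properties. Otherwise, take a kernel direction parallel to $F$, scale it so that $\max_{i\in J'}|h_i|/x_i=1$, and choose its sign appropriately.

In particular, $0\le x_i+h_i\le2x_i\le\tau$ on $J'$. For $0<\theta\le\min\{\tau,\mu'\}$, Lemma 4.1 shows that

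$$\mathbf y=\mathbf x+\mathbf h+\theta\big(\mathbf e_j-(\mathbf x'+\mathbf h)/\mu'\big)$$

belongs to $B\cap C_s$. By (4.1) and (1.1),

$$\theta\gamma\le\tfrac12(\mu'r_t+\theta D)^2 .$$

As before, $\gamma>0$ forces $r_t>0$. By (3.1), $r_t\le D/(t-1)$, and $\mu'\le t\tau/2$. Hence $\theta=\mu'r_t/D$ is admissible, and it gives $\gamma\le2Dr_t\mu'$. □

**Remark 4.1.** The proof uses only one entering index. Thus $s$ of the $s(n-s)$ inequalities in (2.1) suffice for the conclusion.

Lemmas 3.2 and 3.3 turn part (b) into explicit bounds.

**Corollary 4.1.** *In the setting of Theorem 4.1, suppose that $\|\cdot\|_1\le\beta$ on $B$ and $s>2k+d$. Then every full-CW point satisfies*

$$f(\mathbf x)-\operatorname{val}(P)\le\beta^2D\,\min\left\{\frac{2w_d}{s-2k-d},\ \frac{18\,\varepsilon_{s-2k}}{\sqrt{s-2k}}\right\}.$$

A compact set of any order can be treated by passing to a smaller set, which has also been used in statistics [18].

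**Corollary 4.2.** *Let $B$ be compact, let $1\le k<s$, and suppose that $B'=\operatorname{conv}(B\cap C_k)$ is nonempty. Every full-CW point of $f$ over $B'\cap C_s$ lies in $B\cap C_s$. It satisfies the inequality of Theorem 4.1 for all $\mathbf y\in B\cap C_k$.*

*Proof.* The set $B'\subseteq B$ satisfies [B] and the hypothesis of Theorem 4.1. □

### 4.3 The Exact Threshold

**Theorem 4.2** (absence of nonglobal full-CW points). *Let $B$ be compact, let $2\le s\le n-2$ and $d\ge1$, and suppose that $B\cap C_s$ contains a nonzero vector. Let $k$ be the order of $B$ at level $s$. The following are equivalent:*

*(a) For every $f$ satisfying [A] with $\operatorname{rank}\mathbf A\le d$, every full-CW point is an optimal solution of $(P)$.*

*(b) $s\ge k+d$.*

*When (b) fails, (a) fails for a convex quadratic function.*

*Proof.* If (b) holds, then $r_t=0$ for all $t\ge s-k+2$, since the atoms span at most $d$ dimensions. Theorem 4.1(a) gives (a).

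Suppose that $s<k+d$. Let $S=\{1,\dots,s\}$, and let $B_S\subseteq\mathbb R^s$ consist of the points of $B$ supported in $S$. By the minimality of $k$, the set $B_S$ has an extreme point with at least $k$ nonzero components. Exposed points are dense among extreme points [20, Theorem 18.6], so $B_S$ has an exposed point $\mathbf u$ with $k'\ge k$ nonzero components. By symmetry, we may assume that $\mathbf u\ge\mathbf 0$ and $I_1(\mathbf u)=\{1,\dots,k'\}$. Choose $\mathbf c$ so that $\mathbf u$ is the unique maximizer of $\mathbf c^T\mathbf y$ over $B_S$.

We first build a function whose minimizers over $B_S$ all have support $S$. The average of the permutations of $\mathbf u$ is $(\|\mathbf u\|_1/s)\mathbf 1$. Hence, for $\eta\in(0,1)$,

$$\mathbf u^\eta=(1-\eta)\mathbf u+\epsilon\mathbf 1\in B_S,\qquad\text{where }\epsilon=\eta\|\mathbf u\|_1/s .$$

By compactness and the uniqueness of $\mathbf u$, we can fix $\eta$ so small that every $\mathbf y\in B_S$ with $\mathbf c^T\mathbf y\ge\mathbf c^T\mathbf u^\eta$ has $y_1,\dots,y_{k'}>0$. Choose $M$ with $M\epsilon^2>\mathbf c^T(\mathbf u-\mathbf u^\eta)$, and set

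$$\varphi(\mathbf y)=-\mathbf c^T\mathbf y+M\sum_{i=k'+1}^s(y_i-\epsilon)^2 .$$

A minimizer $\mathbf y$ over $B_S$ satisfies $\varphi(\mathbf y)\le\varphi(\mathbf u^\eta)=-\mathbf c^T\mathbf u^\eta$. This implies $\mathbf c^T\mathbf y\ge\mathbf c^T\mathbf u^\eta$, and also $|y_i-\epsilon|<\epsilon$ for $i>k'$. Thus all its $s$ components are positive.

Let $\mathbf x$ be such a minimizer, extended by zeros. Let $\tilde{\mathbf x}\in B\cap C_s$ be obtained by moving $x_1,x_2$ to positions $s+1,s+2$. Define

$$f_K(\mathbf y)=\varphi(\mathbf y_S)-\Gamma y_{s+1}+K\Big(x_2y_{s+1}-x_1\sum_{j\ge s+2}y_j\Big)^2 .$$

For $K\ge0$ this is a convex quadratic function whose Hessian has rank at most $s-k'+1\le d$. The last term vanishes at $\tilde{\mathbf x}$. We may therefore fix $\Gamma$ so that $f_K(\tilde{\mathbf x})<f_K(\mathbf x)$ for every $K$. The point $\mathbf x$ is BF, since it minimizes $f_K$ over $B_S$.

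It remains to show that $\mathbf x$ is full-CW for large $K$. If not, then along a sequence $K\to\infty$ there are fixed $i\in S$ and $j\notin S$, and points $\mathbf y^K\in B$ supported in $(S\setminus\{i\})\cup\{j\}$, with $f_K(\mathbf y^K)<\varphi(\mathbf x_S)$. The first two terms of $f_K$ are bounded on $B$, so $y^K_j\to0$. A limit point is then a minimizer of $\varphi$ over $B_S$ whose $i$-th component is zero. This is a contradiction. □

## 5 Sharp Bounds on the Unit-Simplex

In this section and the next, $B=\Delta_n$ and $f^*=\min_{\Delta_n}f\le\operatorname{val}(P)$.

### 5.1 Exchanges of Several Indices

**Definition 5.1.** For $1\le p\le s$, let

$$N_p(\mathbf x)=\{\mathbf y\in\Delta_n\cap C_s:|I_1(\mathbf y)\setminus I_1(\mathbf x)|\le p\}.$$

A feasible point $\mathbf x$ is *$p$-CW* if it minimizes $f$ over $N_p(\mathbf x)$.

Every full-CW point is 1-CW, by convexity and Lemma 2.2(c). Every 1-CW point with $s$ nonzero components is full-CW. Put

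$$E_p=\min\Big\{\frac{R^2}{p},\ \sum_{t>p}r_t^2\Big\},\qquad G_p=\sum_{t=s+1}^{s+p}r_t^2 .$$

By (3.1), $G_p\le pR^2/s^2$. Since $p\le s$, it follows that $G_p\le E_p$.

**Lemma 5.1** (exchange inequality). *For every feasible $\mathbf x$ and $\theta\in[0,1]$, there is $\mathbf x'\in N_p(\mathbf x)$ with*

$$f(\mathbf x')-f^*\le(1-\theta)(f(\mathbf x)-f^*)+\tfrac12\theta^2E_p+\tfrac12G_p . \tag{5.1}$$

*Proof.* Applied to a face of $\Delta_n$, Lemma 3.1 strictly shrinks a support of size $t\ge2$ at a cost of at most $r_t^2/2$. We call this *pruning*.

Let $\mathbf x^*$ minimize $f$ over $\Delta_n$, and set $\psi(\mathbf y)=f((1-\theta)\mathbf x+\theta\mathbf y)$. The function $\psi$ satisfies (1.1) with the matrix $\theta\mathbf A$. By convexity, $\psi(\mathbf x^*)-f^*\le(1-\theta)(f(\mathbf x)-f^*)$.

Pruning $\mathbf x^*$ repeatedly with respect to $\psi$ gives a $p$-sparse point at a cost of at most $\frac12\theta^2\sum_{t>p}r_t^2$. Alternatively, average $p$ independent random vertices with mean $\mathbf x^*$. A random atom has variance at most $R^2$, so by (1.1) the expected cost is at most $\theta^2R^2/(2p)$. Hence some $\mathbf y\in\Delta_n\cap C_p$ satisfies $\psi(\mathbf y)\le\psi(\mathbf x^*)+\theta^2E_p/2$.

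The point $(1-\theta)\mathbf x+\theta\mathbf y$ has at most $s+p$ nonzero components. Pruning it to at most $s$ components costs at most $G_p/2$ and ends in $N_p(\mathbf x)$. □

**Theorem 5.1.** *Every $p$-CW point satisfies $f(\mathbf x)-f^*\le\sqrt{E_pG_p}$. In particular, every full-CW point satisfies*

$$f(\mathbf x)-f^*\le R\,r_{s+1}. \tag{5.2}$$

*Proof.* Since $f(\mathbf x)\le f(\mathbf x')$, inequality (5.1) gives $\theta(f(\mathbf x)-f^*)\le(\theta^2E_p+G_p)/2$. Take $\theta=\sqrt{G_p/E_p}$ if $G_p>0$, and let $\theta\to0$ otherwise. □

The constant in (5.2) cannot be improved, whatever the shape of the simplex spanned by the support.

**Theorem 5.2** (equality). *Let $s\ge2$, and let $\mathbf a_1,\dots,\mathbf a_s$ be affinely independent with incenter $\mathbf 0$. There are two further atoms and a convex quadratic function satisfying [A] for which a full-CW point with support $\{1,\dots,s\}$ satisfies*
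$$f(\mathbf x)-\operatorname{val}(P)=R\,r_{s+1}>0 .$$

*Proof.* Let $r$ be the inradius of the given simplex, and choose $R\ge\max\{4r/3,\max_i\|\mathbf a_i\|\}$. Add the atoms $\pm R\mathbf u$, where $\mathbf u$ is a unit vector orthogonal to $\mathbf a_1,\dots,\mathbf a_s$; add a dimension if necessary. The circumradius of the enlarged set is $R$. Put $L=\sqrt{R^2+r^2}$ and $g=r(L-r)$, and define

$$f(\mathbf y)=\tfrac12\|\mathbf{Ay}\|^2-g\,(y_{s+1}+y_{s+2}).$$

The minimum $-g$ is attained at $(\mathbf e_{s+1}+\mathbf e_{s+2})/2$.

Let $\mathbf x$ hold the barycentric coordinates of the incenter. Then $f(\mathbf x)=0$, and $\mathbf x$ is optimal over its support. After one exchange, a new atom has some weight $\theta$. The old atoms contribute $1-\theta$ times a point of a facet, and such a point has norm at least $r$. The value is therefore at least

$$\tfrac12(1-\theta)^2r^2+\tfrac12\theta^2R^2-g\theta=\tfrac12(r-\theta L)^2\ge0 .$$

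Thus $\mathbf x$ is full-CW, with error $g$.

It remains to compute $r_{s+1}$. In the pyramid with apex $R\mathbf u$, the point $h\mathbf u$ has distance $h$ from the base and distance $(R-h)r/L$ from every other facet. The inradius is therefore $rR/(r+L)=g/R$, which is at least $r/2$ because $R\ge4r/3$. A simplex formed by both new atoms and a facet of the base lies in a slab of width $r$, so its inradius is at most $r/2$. Hence $r_{s+1}=g/R$. □

### 5.2 The Hierarchy of Rates

**Theorem 5.3** (worst-case errors). *Fix $\alpha>0$ and let $s\ge3$. Consider all $n>s$ and all $f$ satisfying [A] on $\Delta_n$ with $w_d\le(d+1)^{-\alpha}$ for every $d\ge0$. Up to factors depending only on $\alpha$, the supremum of $f(\mathbf x)-\operatorname{val}(P)$ is*

*(a) $s^{-1}$ over simple-CW points, and also over zero-CW points;*

*(b) $p^{-\alpha}s^{-1-\alpha}$ over $p$-CW points, for $1\le p\le s/2$;*

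*(c) $s^{-1-\alpha}$ over full-CW points.*

*The upper bounds also hold with $f^*$ in place of $\operatorname{val}(P)$. The lower bounds hold for least squares objectives with $\operatorname{val}(P)=0$.*

*Proof.* *Upper bound in (a).* Zero-CW points are simple-CW. At a BF point, $\mathbf z$ is constant on $T$. If $|T|=s$, the simple-CW inequality and (1.1) give $\gamma\le x_iD^2/2\le2/s$. Lemma 2.2, applied to the vertices of $\Delta_n$, shows that $\mathbf z^T(\mathbf y-\mathbf x)\le2/s$ on $\Delta_n$, also when $|T|<s$. Convexity gives $f(\mathbf x)-f^*\le2/s$.

*Lower bound in (a).* Let $\mu=1/(2s)$ and $\sigma=\sqrt\mu$. In $\mathbb R^3$, take

$$\mathbf a_1=\mathbf e_1,\qquad\mathbf a_2=\dots=\mathbf a_s=\mathbf 0,\qquad\mathbf a_{s+1}=\mathbf e_2+\sigma\mathbf e_3,\qquad\mathbf a_{s+2}=-\mathbf e_2+\sigma\mathbf e_3 .$$

Let $f(\mathbf y)=\frac12\|\mathbf{Ay}-\mathbf b\|^2$ with $\mathbf b=\mu\mathbf e_1+\sigma'\mathbf e_3$ and $\sigma'=(1-\mu)\sigma$. The target is a convex combination of three atoms, so $\operatorname{val}(P)=0$.

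Let $x_1=\mu$ and $x_2=\dots=x_s=(1-\mu)/(s-1)$. This point is BF, and $f(\mathbf x)=\sigma'^2/2\ge1/(6s)$. Its smallest positive component is $x_1$. After index $1$ is exchanged for $s+1$ or $s+2$, twice the value is at least

$$\mu^2+\min_\theta\{\theta^2+(\sigma'-\theta\sigma)^2\}=\mu^2+\frac{\sigma'^2}{1+\sigma^2}\ge\sigma'^2 ,$$

because $\sigma'^2\sigma^2\le\mu^2$. Thus $\mathbf x$ is zero-CW. Dividing $\mathbf A$ and $\mathbf b$ by $2\cdot3^\alpha$ enforces the width condition.

*Upper bounds in (b) and (c).* With $d=\lfloor(t-1)/2\rfloor$, inequality (3.1) gives $r_t\le2^{2+\alpha}t^{-1-\alpha}$. Hence

$$E_p\le4^{2+\alpha}p^{-1-2\alpha},\qquad G_p\le4^{2+\alpha}p\,s^{-2-2\alpha},$$

and Theorem 5.1 applies.

*Lower bounds in (b) and (c).* Put $\lambda=s^{-\alpha}$, $\kappa=p^{-\alpha}$ and $\sigma^2=\lambda\kappa/(8s)$. In $\mathbb R^s\times\mathbb R^{2p}\times\mathbb R$, take $s$ *old* atoms and $2p$ *new* atoms,

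$$\big(\lambda(\mathbf e_i-\tfrac1s\mathbf 1),\ \mathbf 0,\ 0\big)\quad(i\le s),\qquad\big(\mathbf 0,\ \kappa(\mathbf e_l-\tfrac1{2p}\mathbf 1),\ \sigma\big)\quad(l\le2p).$$

Let $f$ be the least squares objective with target $\mathbf b=(\mathbf 0,\mathbf 0,\sigma)$. The target is the average of the new atoms and $2p\le s$, so $\operatorname{val}(P)=0$. The uniform vector $\mathbf x$ on the old atoms is optimal over its support, and $2f(\mathbf x)=\sigma^2$.

Suppose that $\mathbf y\in N_p(\mathbf x)$ uses $l\ge1$ new atoms with total weight $\theta$. It then uses at most $s-l$ old atoms. A probability vector with at most $l'$ nonzero components has squared norm at least $1/l'$. Also, $\frac1{s-l}-\frac1s\ge\frac l{s^2}$ and $\frac1l-\frac1{2p}\ge\frac1{2l}$. Therefore

$$2f(\mathbf y)\ge\lambda^2(1-\theta)^2\frac l{s^2}+\frac{\kappa^2\theta^2}{2l}+\sigma^2(1-\theta)^2 .$$

If $\theta\ge1/2$, the middle term is at least $\kappa^2/(8p)\ge\sigma^2$. If $\theta\le1/2$, the first two terms sum to at least $\sqrt2\,\lambda\kappa\,\theta(1-\theta)/s\ge2\sigma^2\theta$, and the last term is at least $\sigma^2-2\sigma^2\theta$. In both cases $f(\mathbf y)\ge f(\mathbf x)$. Thus $\mathbf x$ is $p$-CW, with error $p^{-\alpha}s^{-1-\alpha}/16$.

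Finally, $w_d\le2\kappa$ for all $d$. For $d\ge2p$, the span of the new atoms gives $w_d\le\lambda$. For $d\ge2s-1$, we have $w_d=0$. Hence $w_d\le2^{1+\alpha}(d+1)^{-\alpha}$, and it remains to divide $\mathbf A$ and $\mathbf b$ by $2^{1+\alpha}$. The case $p=1$ gives (c). □

**Example 5.1.** The instance in part (a) has rank three. For $s\ge4$, all its full-CW points are globally optimal by (5.2), while one of its zero-CW points has an error of order $1/s$. The two conditions can thus differ sharply on a single instance.

**Remark 5.1.** The rate in (c) is also exact for the capped simplex, uniformly in its order $k$, when $s\ge4k$. The upper bound follows from Theorem 4.1(b) and the estimate of $r_t$ above. For the lower bound, take the instance with $p=1$ and repeat each new atom $k$ times. The widths are unchanged, and the target is now attained with weights $1/(2k)$. The point $\mathbf x$ remains feasible and full-CW.

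## 6 Algorithms

The bound (5.2) can be approached without running a local search to termination. A bound of the same form needs only one restricted convex problem per iteration.

**Algorithm 1: inradius exchange**

**Input:** $\mathbf x^0\in\Delta_n\cap C_s$.

**General step** $(\ell=0,1,\dots)$:

1. Choose $j$ minimizing $\nabla_jf(\mathbf x^\ell)$.
2. Let $\mathbf v$ minimize $f$ over the points of $\Delta_n$ supported in $I_1(\mathbf x^\ell)\cup\{j\}$.
3. If $\|\mathbf v\|_0=s+1$, replace $\mathbf v$ by the point that Lemma 3.1 gives for its face.
4. If $f(\mathbf v)\ge f(\mathbf x^\ell)$, stop and return $\mathbf x^\ell$. Otherwise set $\mathbf x^{\ell+1}=\mathbf v$.

When the atoms in step 3 are affinely independent, the leaving index minimizes $v_ih_i$, where $h_i$ is the altitude of their simplex at $\mathbf a_i$. This is the pruning rule of Hassibi and Stork [9], with the sum of the weights held fixed. The zero-CW rule uses the weight alone.

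**Theorem 6.1.** *The iterates of Algorithm 1 satisfy*

$$f(\mathbf x^\ell)-f^*\le D\,r_{s+1}+\frac{2D^2}{\ell+2}\qquad(\ell\ge1).$$

*If the algorithm stops, its output has error at most $D\,r_{s+1}$. If instead $\mathbf x^{\ell+1}$ minimizes $f$ over $N_1(\mathbf x^\ell)$ at every iteration, the displayed bound holds with $R$ in place of $D$.*

*Proof.* Write $r=r_{s+1}$. Let $M=D$ for Algorithm 1 and $M=R$ for the second method. For every $\theta\in[0,1]$, the candidate $\mathbf v$ for the next iterate satisfies

$$f(\mathbf v)-f^*\le(1-\theta)(f(\mathbf x^\ell)-f^*)+\tfrac12\theta^2M^2+\tfrac12r^2 .$$

For the second method this is (5.1). For Algorithm 1, compare step 2 with $(1-\theta)\mathbf x^\ell+\theta\mathbf e_j$, and then apply Lemma 3.1. If $M=0$, take $\theta=1$ and the proof is complete. Otherwise put $u_\ell=f(\mathbf x^\ell)-f^*-Mr$, so that

$$f(\mathbf v)-f^*-Mr\le(1-\theta)u_\ell+\tfrac12(\theta M-r)^2 .$$

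At a stop, the left-hand side is at least $u_\ell$. Taking $\theta=r/M\le1$, or $\theta\to0$ when $r=0$, gives $u_\ell\le0$.

If there is no stop and $u_\ell\ge0$, the choice $\theta=\max\{2/(\ell+2),\,r/M\}$ gives

$$u_{\ell+1}\le\frac{\ell}{\ell+2}\,u_\ell+\frac{2M^2}{(\ell+2)^2}.$$

If $u_\ell<0$, then $u_{\ell+1}<0$ by monotonicity. Induction yields $u_\ell\le2M^2/(\ell+2)$ for $\ell\ge1$. □

## 7 Applications

### 7.1 Sparse Index Tracking

Let $\mathbf a_i$ be the return vector of asset $i$, let $\mathbf b$ be that of the index, and minimize $\frac12\|\mathbf{Ax}-\mathbf b\|^2$ over $\Delta_n\cap C_s$. Suppose that every return vector lies within distance $\omega$ of the span of $d<s$ factors. By (5.2) and (3.1), every full-CW portfolio satisfies

$$f(\mathbf x)-f^*\le\frac{R\,\omega}{s-d}.$$

The comparison is with the best long-only portfolio of any size, and the number of available assets does not enter. Corollary 4.1 covers uniform position limits.

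Sector or return constraints destroy the symmetry. They can be handled by allowing one more exchanged index per constraint.

**Theorem 7.1** (additional linear constraints). *Let [A] hold on $\Delta_n$, and let $P'=\{\mathbf x\in\Delta_n:\mathbf{Cx}=\mathbf c\}$, where $\mathbf C$ has $q$ rows and $s>q+d$. If $\mathbf x\in P'\cap C_s$ minimizes $f$ over $P'\cap N_{q+1}(\mathbf x)$, then*

$$f(\mathbf x)-\min_{P'}f\le\frac{\sqrt{q+1}\;R\,w_d}{s-q-d}.$$

*Proof.* Let $g$ denote the left-hand side, and put $\delta=\sqrt{q+1}\,w_d/(s-q-d)$. Every vertex of $P'$ has at most $q+1$ nonzero components. Write a minimizer over $P'$ as the mean of a random vertex. As in Lemma 5.1, for each $\theta\in[0,1]$ some vertex $\mathbf y$ satisfies

$$f((1-\theta)\mathbf x+\theta\mathbf y)\le f(\mathbf x)-\theta g+\tfrac12\theta^2R^2 .$$

With $\theta=1$ this gives $g\le R^2/2$, which settles the case $\delta\ge R$.

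A point of $P'$ with more than $s$ nonzero components lies in the relative interior of a face of dimension at least $s-q$. The relative boundary points of that face have smaller supports. By Lemmas 3.1 and 3.2, at most $q+1$ boundary steps take $(1-\theta)\mathbf x+\theta\mathbf y$ into $P'\cap N_{q+1}(\mathbf x)$, at a total cost of at most $\delta^2/2$. Hence $\theta g\le(\theta^2R^2+\delta^2)/2$. Take $\theta=\delta/R$, or let $\theta\to0$ if $\delta=0$. □

### 7.2 Smooth Dictionaries

The bounds depend only on the Gram matrix of the atoms. They therefore apply to any finite family of atoms in a Hilbert space.

**Example 7.1** (Gaussian kernel quadrature). For nodes $\xi\in[-1,1]$, the kernel $\exp(-(\xi-\xi')^2/2)$ has unit feature vectors with components $\exp(-\xi^2/2)\,\xi^l/\sqrt{l!}$, $l\ge0$. Truncating after $d$ components gives $w_d\le1/\sqrt{d!}$. Let $f$ be half the squared kernel discrepancy from a target measure, on any finite set of nodes. By (5.2) and (3.1) with $d=s-1$, every full-CW rule with at most $s$ nodes and convex weights satisfies

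$$f(\mathbf x)-f^*\le\frac1{\sqrt{(s-1)!}}.$$

**Example 7.2** (shallow networks). For Heaviside ridge functions in $L^2$ of the unit ball of $\mathbb R^N$, $N\ge2$, the symmetric convex hull satisfies $\varepsilon_e=O(e^{-1/2-1/(2N)})$ [23]. Take any finite set of such neurons, the squared $L^2$ loss, and outer weights in the unit $\ell_1$ ball. By Corollary 4.1, every full-CW network of width at most $s$ is within $O(s^{-1-1/(2N)})$ of $\operatorname{val}(P)$. The constant does not depend on the number of candidate neurons.

## References

[1] A. Argyriou, R. Foygel, and N. Srebro. Sparse prediction with the $k$-support norm. *Advances in Neural Information Processing Systems*, 25, 2012.

[2] K. Axiotis and M. Sviridenko. Sparse convex optimization via adaptively regularized hard thresholding. *Journal of Machine Learning Research*, 22, 2021.

[3] M. Bădoiu and K. L. Clarkson. Optimal core-sets for balls. *Computational Geometry*, 40(1):14–22, 2008.

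[4] A. Beck and Y. C. Eldar. Sparsity constrained nonlinear optimization: Optimality conditions and algorithms. *SIAM Journal on Optimization*, 23(3):1480–1509, 2013.

[5] A. Beck and N. Hallak. On the minimization over sparse symmetric sets: Projections, optimality conditions, and algorithms. *Mathematics of Operations Research*, 41(1):196–223, 2016.

[6] N. Boumal, V. Voroninski, and A. S. Bandeira. Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs. *Communications on Pure and Applied Mathematics*, 73(3):581–608, 2020.

[7] K. L. Clarkson. Coresets, sparse greedy approximation, and the Frank–Wolfe algorithm. *ACM Transactions on Algorithms*, 6(4), 2010.

[8] W. de Vazelhes, X.-T. Yuan, and B. Gu. Optimization over sparse support-preserving sets: Two-step projection with global optimality guarantees. *International Conference on Machine Learning*, 2025. arXiv:2506.08558.

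[9] B. Hassibi and D. G. Stork. Second order derivatives for network pruning: Optimal Brain Surgeon. *Advances in Neural Information Processing Systems*, 5, 1993.

[10] S. Hayakawa, H. Oberhauser, and T. Lyons. Positively weighted kernel quadrature via subsampling. *Advances in Neural Information Processing Systems*, 35, 2022.

[11] M. Jaggi. Convex optimization without projection steps. arXiv:1108.1170, 2011.

[12] P. Jain, A. Tewari, and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. *Advances in Neural Information Processing Systems*, 27, 2014.

[13] J. Kim, M. Tawarmalani, and J.-P. P. Richard. Convexification of permutation-invariant sets and an application to sparse principal component analysis. *Mathematics of Operations Research*, 47(4), 2022.

[14] H. Lin, V. Mirrokni, and D. P. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.

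[15] Z. Lu. Optimization over sparse symmetric sets via a nonmonotone projected gradient method. arXiv:1509.08581, 2015.

[16] Y. Makovoz. Random approximants and neural networks. *Journal of Approximation Theory*, 85(1):98–109, 1996.

[17] A. W. Marshall, I. Olkin, and B. C. Arnold. *Inequalities: Theory of Majorization and Its Applications*. Springer, second edition, 2011.

[18] M. Neykov. Sparse convexification for high-dimensional constrained regression. arXiv:2606.09021, 2026.

[19] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[20] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[21] S. Shalev-Shwartz, N. Srebro, and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization*, 20(6):2807–2832, 2010.

[22] J. W. Siegel and J. Xu. Optimal convergence rates for the orthogonal greedy algorithm. *IEEE Transactions on Information Theory*, 68(5), 2022. arXiv:2106.15000.

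[23] J. W. Siegel and J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Foundations of Computational Mathematics*, 24, 2024.

[24] I. Waldspurger and A. Waters. Rank optimality for the Burer–Monteiro factorization. *SIAM Journal on Optimization*, 30(3):2577–2602, 2020.
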